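\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{float}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\inn}{\mathrm{in}}

\begin{document}
\title{Minimum-weight Spanning Tree Construction with Near-Linear Messages Requires $\Omega(\log\log n)$ Rounds on the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many messages a fast \textit{minimum spanning tree (MST)} algorithm must send in the Congested Clique model, when nodes know each other's IDs.
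We show that, for $R$ up to a small constant times $\log\log n$, every randomized $R$-round algorithm for exact MST sends $n^{1+2^{-O(R)}}$ messages.
Hence an algorithm limited to $n\polylog n$ messages needs $\Omega(\log\log n)$ rounds, although $O(1)$ rounds suffice without this limit.
The bound also holds with shared randomness and messages of polylogarithmic size, where connectivity can be decided in one round with fewer than $n$ messages.

The hardness is already present in a single weight of the \textit{component graph}: the nodes are split into two parts, each node knows only its own part, and the lightest edge between the parts is to be found.
For this problem our trade-off is tight up to a constant factor in the number of rounds.
Given any partition, we find the lightest edge leaving every part in $O(R)$ rounds with $\tilde O(n^{1+2^{-R}})$ messages, with high probability.
So one Bor\r{u}vka step with near-linear messages takes $\Theta(\log\log n)$ rounds.
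We do not obtain a matching upper bound for MST itself.
\end{abstract}

\section{Introduction}
In the \textit{Congested Clique} model, $n$ nodes compute in synchronous rounds, and in a round each node may send an $O(\log n)$-bit message to each other node.
The input is a weighted graph on the nodes, and a node initially sees only its incident edges.
The model offers about $n^2$ messages per round, whereas a spanning tree has only $n-1$ edges.
In this paper we prove that the fastest algorithms for the \textit{minimum spanning tree (MST)} problem cannot make do with a near-linear number of messages.

The round complexity of MST in this model is settled.
Lotker et al.~\cite{lotker} achieved $O(\log\log n)$ rounds.
Pemmaraju and Sardeshmukh~\cite{ps14} and Hegeman et al.~\cite{hegeman} improved this to $O(\log\log\log n)$, Ghaffari and Parter~\cite{gp} to $O(\log^* n)$, and Jurdzi\'nski and Nowicki~\cite{jn} to $O(1)$.
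Nowicki~\cite{nowicki} obtained $O(1)$ rounds deterministically.
Much less is known when messages are counted.
If nodes do not know who is at the other end of their links, then even connectivity needs $\Omega(n^2)$ messages on dense inputs~\cite{hegeman}.
If they do know (the KT1 assumption, which we make throughout), then $\tilde O(n)$ messages suffice~\cite{kkt,hegeman}.\footnote{$\tilde O$ hides factors polylogarithmic in $n$. With high probability (w.h.p.) means with probability $1-n^{-c}$ for any fixed $c$. Logarithms are to base 2.}
Answering a question of Hegeman et al., Pemmaraju and Sardeshmukh~\cite{ps16} gave an algorithm with $O(\log^* n/\varepsilon)$ rounds and $\tilde O(n^{1+\varepsilon}/\varepsilon)$ messages.
At $\tilde O(n)$ messages it takes $O(\log n\log^* n/\log\log n)$ rounds.
To our knowledge, no earlier result excludes $O(1)$ rounds with $\tilde O(n)$ messages.
Without a limit on messages, superconstant round lower bounds in this model run into circuit complexity barriers~\cite{dko}.

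Our starting point is the \textit{component graph} of~\cite{ps14}.
Its vertices are the parts of a partition of the nodes, and the weight between two parts is the least weight of an edge joining them.
The procedure \textsc{BuildComponentGraph} of that paper assumes that every node knows the part of every other node.
With this knowledge and only two parts, the single weight can be computed in one round with fewer than $n$ messages.
But spreading the knowledge takes a nearly quadratic number of messages.
We therefore ask:
\begin{quote}
\textit{What does one weight of the component graph cost, if each node knows only its own part?}
\end{quote}
We determine the trade-off between rounds and messages for this question.
The lower bound for MST follows, because an MST contains a lightest edge of every cut.

\subsection{Main Results}
The \textit{Lightest Edge} problem asks for the lightest edge leaving each part of a given partition. This is one step of Bor\r{u}vka's algorithm. We prove the following.
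\begin{itemize}
\item There are constants $a,b>0$ such that, for large $n$ and $1\le R\le a\log\log n$, every randomized $R$-round algorithm for MST, for the exact weight of an MST, or for Lightest Edge with two parts sends at least $n^{1+2^{-bR}}$ messages (Theorem~\ref{thm:lower}).
\item For $1\le R\le\log n$, Lightest Edge can be solved w.h.p., for any partition, in $O(R)$ rounds with $\tilde O(n^{1+2^{-R}})$ messages (Theorem~\ref{thm:upper}).
\end{itemize}
In particular, constant-round MST needs $n^{1+\Omega(1)}$ messages, and the $O(\log\log\log n)$ running time of~\cite{ps14} needs $n\cdot 2^{\log n/(\log\log n)^{O(1)}}$ messages.

The lower bound allows shared randomness and messages of $\polylog n$ bits.
In that setting one node can decide connectivity after receiving a single message from every other node~\cite{agm}.
So MST is strictly harder than connectivity there.
The algorithm of~\cite{ps14} reduces MST to about $\sqrt n$ parallel instances of connectivity, and our result shows that some polynomial overhead in messages is unavoidable in a constant-round reduction.

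For MST itself a gap remains between our $\Omega(\log\log n)$ rounds and the upper bound of~\cite{ps16}.

\subsection{Finding Inter-component Edges with Few Messages}
\paragraph{Sampling and sketching.}
Degree-based edge sampling leaves few inter-component edges~\cite{ps14,holm}, but a node cannot tell which of its own edges these are.
The standard remedy is cancellation~\cite{agm,kkm}.
If the nodes of a part XOR together the names of their incident edges, then the internal edges disappear.
Combined with sampling, this produces \emph{some} outgoing edge.
King, Kutten and Thorup~\cite{kkt} find the \emph{lightest} one by a search with $O(\log n/\log\log n)$ such aggregations.
We speed up the search by coloring the nodes at random and cancelling within each color.
This produces polynomially many outgoing edges for the price of one.
Sampling edges by the colors of their endpoints is known from streaming algorithms, for example~\cite{chitnis}.

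\paragraph{Earlier lower bounds.}
The closest result is due to Assadi, Kol and Zhang~\cite{akzmst}.
They show that MST in dynamic streams needs $\Omega(\log n/\log\log n)$ passes with $\tilde O(n)$ space, by nesting instances of Augmented Index~\cite{mnsw}.
We borrow the idea of hiding each digit of a minimum behind larger elements.
Their hardness comes from edge deletions, which have no counterpart here, since both endpoints see every edge.
Round elimination goes back to~\cite{mnsw}, and multi-party versions appear in~\cite{anrw,akzmis}.
The latter handles shared edges, but it bounds the length of every single player's messages.
Superlinear KT1 message bounds are known for spanners~\cite{robinson} and for several optimization problems~\cite{dufoulon}.

\paragraph{Our approach.}
We plant a small matching across a hidden cut of a random graph, and show that the heavier planted edges mask the lighter ones for one round.
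There are two obstacles.

First, a round carries far more bits than there are planted edges, so counting bits proves nothing.
We connect the planted edges to a small set of \textit{hubs}.
Then the endpoints reveal almost nothing by themselves, and only the few bits sent by the hubs matter.
Hubs cannot be part of the real input, because later rounds could discover them.
We show that the first round does not notice them, so they need only exist in the analysis.

Second, an algorithm can spend its entire budget on a few suspicious nodes.
We therefore embed the smaller instance in a random set of nodes, nearly all of which remain indistinguishable from the rest even when the whole input is known.

\subsection{Preliminaries}
\paragraph{The problems.}
As in~\cite{ps14}, the input is a weighted clique with $O(\log n)$-bit weights.
The IDs are $[n]=\{1,\dots,n\}$.
For MST we require only that every edge of the tree is output by one of its endpoints.
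In the Lightest Edge problem, the nodes are partitioned into at least two parts, and each node is given the label of its own part.
Each node must learn the least weight of an edge leaving its part.

\paragraph{Information theory.}
We write $d(X,X')$ for the total variation distance between the laws of $X$ and $X'$.
We write $d(X,X'\mid Z)$ for the expected distance between their conditional laws given $Z$.
This quantity does not increase when $Z$ is replaced by a function of $Z$.
We use four standard facts, often together with Jensen's inequality.
\begin{itemize}
\item[(F1)] If $X_1,\dots,X_t$ are independent, then $\sum_i I(M;X_i)\le H(M)$.
\item[(F2)] The expected distance between the law of $X$ given $Y$ and the law of $X$ is at most $\sqrt{I(X;Y)}$. If the values $y,y'$ each have probability at least $\rho$, then the laws of $X$ given $Y=y$ and given $Y=y'$ are within distance $\sqrt{I(X;Y)/\rho}$.
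\item[(F3)] If $\beta$ is a uniform bit, then $I(X;\beta)$ is at most the distance between the laws of $X$ given $\beta=0$ and given $\beta=1$.
\item[(F4)] If $X,X'\in\{0,1\}^\ell$ and $d((X,Y),(X',Y'))=\tau$, then $|H(X\mid Y)-H(X'\mid Y')|\le\tau\ell+2\sqrt\tau$.
\end{itemize}
Fact (F1) follows from the chain rule and (F2) from Pinsker's inequality.
For (F3) and (F4), couple the two laws optimally and condition on whether they agree.
In (F4) this conditioning changes an entropy by at most the binary entropy of $\tau$, which is at most $2\sqrt\tau$.

\section{Hiding Light Edges behind Heavier Edges}
\label{sec:hide}
In this section we define a communication game and analyze the first round of an arbitrary protocol for it.
In Section~\ref{sec:lower} the defects of the game will become the edges that cross a cut.

\begin{definition}[defect game]
Fix an integer $Q\ge2$.
An instance on a set $V$ of players consists of a string $s\in\{0,1\}^V$ and a type $X_{uv}\in\{0,\pm1,\dots,\pm Q\}$ for every unordered pair of players.
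A pair of type $-w$, where $w>0$, is a defect of weight $w$.
The view of player $u$ consists of $s_u$, an entry $(v,w,s_v)$ for every $v$ with $X_{uv}=w>0$, and an entry $(v,w,1-s_v)$ for every $v$ with $X_{uv}=-w<0$.
A coordinator, who knows only $s$, must output the least weight of a defect.
\end{definition}

\begin{definition}[protocol, load, budget]
In each round the coordinator privately sends every player a binary string, called a request, and the player returns a reply.
Either may be empty.
The length of a reply must be determined by the messages that this player has exchanged so far.
The load of a player is the total length of its requests and replies.
A protocol has budget $k$ if the loads always sum to at most $k|V|$.
\end{definition}

Protocols may use public coins.
Against a fixed input distribution the coins can be fixed without lowering the success probability.
Put $\rho=Q^{-3}$.
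Let $\nu$ be the distribution on types that gives probability $\rho$ to each of $1,\dots,Q$ and the remaining probability, which exceeds $\rho$, to $0$.

\begin{definition}[input distribution]
Let $\cP$ be a distribution on nonempty subsets of $[Q]$.
An instance of $\cD(N,\cP)$ has $N$ players and is drawn as follows.
Choose $s$ uniformly and all types independently from $\nu$.
Choose $\pi\sim\cP$ and uniformly random disjoint pairs $(e_w)_{w\in\pi}$.
Change the type of each $e_w$ to $-w$.
\end{definition}

\begin{definition}[masked mixture]
Let $I_1<\dots<I_K$ be consecutive intervals of $q$ weights each, and let $\cP^l$ be a distribution on nonempty subsets of $I_l$.
Independently choose a uniform $j\in[K]$, sets $\pi_l\sim\cP^l$ and uniform bits $\beta_l$.
The masked mixture of $\cP^1,\dots,\cP^K$ is the law of
$\pi_j\cup\bigcup_{l>j,\ \beta_l=1}\pi_l$.
\end{definition}

\subsection{The Experiment}
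Let $\cP$ be a masked mixture.
Let $\Pi$ be a deterministic protocol with $r\ge1$ rounds and budget $k$ on a set $V$ of $N$ players.
Let $m$ and $p$ be integers, and assume that
\begin{equation}\label{eq:par}
K=q^{34},\quad p=q^{23},\quad Kq\le Q,\quad m\ge Q^4,\quad N\ge m^9,\quad \max\{r,\log N\}\le k\le q.
\end{equation}
Let $D_u$ be the first request to $u$ and $\ell_u$ the length of the first reply of $u$.
Write $\ell(S)=\sum_{u\in S}\ell_u$.
All of these depend only on $s$.
So a uniformly random player $u$, chosen independently of $s$, has $\E|D_u|\le k$ and $\E\ell_u\le k$.

We generate $\cD(N,\cP)$ together with some hidden structure.
There is a fixed set of \textit{roles}, made up of blocks $T_1,\dots,T_K$ of size $2q$, two sets $P,P'$ of size $p$, and a set $W_0$ of size $m-2q$.
Block $T_l$ is divided into $q$ pairs, one for each weight in $I_l$.
Make the following choices independently.
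\begin{enumerate}
\item Choose $s$ uniformly, and an array $X$ of independent types from $\nu$.
\item Choose $j$, the sets $\pi_l$ and the bits $\beta_l$ as in the masked mixture.
\item Choose a uniform set $C$ of $m^7$ players and a uniform injection $\iota$ of the roles into $C$.
\item Choose a uniform permutation of $[m]$, and use it to number the roles of $W=W_0\cup T_j$.
\end{enumerate}
We identify each role with its player.
Let $U$ be the set of players with roles, so that $|U|\le2m$.
We call $F=C\setminus W$ the \textit{buffer}.

To \textit{switch on} block $l$ is to give type $-w$ to the pair of weight $w$, for every $w\in\pi_l$.
Define three arrays.
\begin{itemize}
\item $X^0$ is $X$ with the blocks $l>j$ that have $\beta_l=1$ switched on.
\item $X^1$ is $X^0$ with block $j$ switched on as well.
\item $X^*$ is $X^0$ with all types inside $W$ set to $0$.
\end{itemize}
Then $(s,X^1)$ has law $\cD(N,\cP)$.
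Let $M^0,M^1,M^*$ be the vectors of first replies on these arrays.

Let $A$, $B$ and $Y$ be the restrictions of $X$ to $W\times F$, to $W\times(V\setminus C)$ and to the pairs inside $W$, respectively.
Let $X_\out$ be the restriction of $X^1$ to the pairs disjoint from $W$.
Let $Z$ list the defects of block $j$ with their weights, and let $V_Z$ be the set of their endpoints.
We record $Y$ and $Z$ on $[m]$, through the numbering of $W$.
Put
\[
\Theta=(s,\ j,\ W\text{ with its numbering},\ F,\ B),\qquad J=(Y,Z).
\]
Given $j$, the numbered set $W$, and $F$, the variables $s,B,A,J,X_\out$ are independent, and $(s_W,J)$ describes an instance with law $\cD(m,\cP^j)$.
We call it the \textit{inner instance}.
It has the same answer as $(s,X^1)$.

\subsection{Ordinary Edges Are Invisible}
We first show that the nonnegative types inside a small random set can be changed at will, even if the set contains defects.

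\begin{lemma}\label{lem:ordinary}
Fix $s$, a set $C$ of $c\ge2t$ players, and the types of all pairs not contained in $C$.
Let $\Gamma,\Gamma'$ assign types to the pairs of $[t]$, and suppose that they agree wherever either is negative.
Let $\iota:[t]\to C$ be a uniform injection.
Let $M^\Gamma$ be the vector of first replies when the pairs inside $\iota([t])$ get their types from $\Gamma$ and the other pairs inside $C$ get independent types from $\nu$.
Then
\[
d(M^\Gamma,M^{\Gamma'}\mid\iota)\le 3t^2\sqrt{\ell(C)/(\rho c^2)}.
\]
\end{lemma}
\begin{proof}
Suppose first that $\Gamma$ and $\Gamma'$ differ only on the pair $\{1,2\}$.
Draw types $X$ from $\nu$ for all pairs inside $C$.
Fix $\iota(3),\dots,\iota(t)$, call this set $U'$, and fix the types $X$ of all pairs that meet $U'$.
For each $y\in C\setminus U'$ record three replies: its reply on $X$, and its replies when its types to $U'$ are overwritten as $\Gamma$ prescribes for index 1 and for index 2.
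Let $\mathbf M$ be the whole record.
It does not depend on $\iota(1),\iota(2)$, and it has at most $3\ell(C)$ bits.
By (F1), the average of $I(\mathbf M;X_{uv})$ over the pairs in $C\setminus U'$ is at most
\[
3\ell(C)\Big/\binom{c-t+2}{2}\le 24\,\ell(C)/c^2 .
\]

Now let $\iota(1)=u$ and $\iota(2)=v$.
The replies of $U'$ and of $V\setminus C$ are then fixed, and all other replies can be read from $\mathbf M$.
So $M^\Gamma$ and $M^{\Gamma'}$ are distributed as the same function of $\mathbf M$, conditioned on $X_{uv}=\Gamma_{12}$ and on $X_{uv}=\Gamma'_{12}$, respectively.
Both values are nonnegative, so both have probability at least $\rho$.
By (F2), the average distance is at most $5\sqrt{\ell(C)/(\rho c^2)}$.
In general, change the at most $t^2/2$ differing pairs one at a time.
\end{proof}

\subsection{Masked Defects Are Invisible}
We now introduce the hubs.
The \textit{hub array} is obtained from $X$ as follows.
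First set all types inside $U$ to $0$.
Then, for each player $u$ in a block and each $y\in P$, choose the type of $uy$ uniformly and independently from $\{0,w\}$, where $w$ is the weight of the pair containing $u$.
Let $\xi_l$ denote these choices for the players of $T_l$.
Define $\hat X^0,\hat X^1$ by switching on, in the hub array, the same blocks as in $X^0,X^1$.
Let $\hat M^0,\hat M^1$ be the corresponding replies, and put
\[
\Sigma=(s,X,\pi_1,\dots,\pi_K,C,\iota).
\]

Let $u$ be a role in a block, with partner $v$ and weight $w$.
For fixed $\Sigma$, the reply of $u$ is random only through its types to $P$.
Let $\Delta_u$ be the distance between the laws of this reply when $uv$ has type $0$ and when it has type $-w$.
The next lemma says that a player does not notice its own defect.
Its proof follows the information-theoretic approach to set disjointness~\cite{bjks}.

\begin{lemma}\label{lem:local}
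$\E\Delta_u\le4\sqrt{k/p}$.
\end{lemma}
\begin{proof}
For a bit $z$, let $\Delta(z)$ be the distance between the laws of the reply of $u$ when its view has no entry for $v$ and when it has the entry $(v,w,z)$.
Thus $\Delta_u=\Delta(1-s_v)$, while $\Delta(s_v)$ compares the types $0$ and $+w$.

Condition on $s$, $X$, the player $u$, and the sets $U$ and $P\cup\{v\}$.
Then $v$ is uniform in $P\cup\{v\}$.
Give all $p+1$ pairs from $u$ to this set independent uniform types in $\{0,w\}$.
By (F1), the reply carries on average at most $\ell_u/p$ bits of information about one of these types.
By (F2), $\E\Delta(s_v)\le\sqrt{2k/p}$.

Now condition instead on $X$, the player $u$, the sets $U$, $P$ and $P'\cup\{v\}$, and the bits of $s$ outside $P'\cup\{v\}$.
All types from $u$ to $P'$ are $0$.
So $\Delta(z)$ is now a function of $(v,D_u,z)$ with values in $[0,1]$.
The player $v$ is uniform in $P'\cup\{v\}$ and independent of the remaining bits of $s$, which are uniform.
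For fixed $v$, the distance between $(D_u,s_v)$ and $(D_u,1-s_v)$ equals the distance between the laws of $D_u$ given $s_v=0$ and given $s_v=1$.
By (F2) this is at most $\sqrt{2I(D_u;s_v)}$.
Binary strings $D$ have a prefix-free encoding of length $2|D|+1$, so the entropy of $D_u$ is on average at most $3k$.
By (F1), $I(D_u;s_v)$ is on average at most $3k/p$.
Therefore
\[
\E\Delta(1-s_v)\le\E\Delta(s_v)+\sqrt{6k/p}\le4\sqrt{k/p}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:hub}
$d(\hat M^1,\hat M^0\mid\Theta,J)\le5q^{-5}$.
\end{lemma}
\begin{proof}
Fix $\Sigma$.
Consider the hub array in which \emph{every} block $l$ with $\beta_l=1$ is switched on.
The replies $G_l$ of block $T_l$ are a function of $(\xi_l,\beta_l)$, and these pairs are independent for different $l$.
The replies $G_P$ of the hubs are a function of $\xi_1,\dots,\xi_K$.
All other replies are constant.
Write $G=(G_1,\dots,G_K)$ and $S_i=(G_P,G,\xi_{<i},\beta_{<i})$.
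By independence,
\[
I(S_i;\beta_i)=I(G_i;\beta_i)+I(G_P;\beta_i\mid G,\xi_{<i},\beta_{<i}).
\]
Given $\beta_i$, the replies within $T_i$ are independent.
So by (F3) the first term is at most $\sum_{u\in T_i}\Delta_u$.
By the chain rule, the second terms satisfy
\[
\sum_i I(G_P;\beta_i\mid G,\xi_{<i},\beta_{<i})
\le\sum_i I(G_P;\xi_i,\beta_i\mid G,\xi_{<i},\beta_{<i})\le H(G_P)\le\ell(P).
\]
By Lemma~\ref{lem:local} and~\eqref{eq:par}, the average of $I(S_i;\beta_i)$ over $\Sigma$ and $i\in[K]$ is at most
\[
8q\sqrt{k/p}+pk/K\le9q^{-10}.
\]

From $\xi_{<i}$ we can compute the replies that the blocks $l<i$ would give if they were off.
Hence, when $j=i$, the vectors $\hat M^0$ and $\hat M^1$ are distributed as the same function of $S_i$, conditioned on $\beta_i=0$ and on $\beta_i=1$, respectively.
By (F2), $d(\hat M^1,\hat M^0\mid\Sigma,j)\le\sqrt{18}\,q^{-5}$.
Finally, $(\Theta,J)$ is determined by $\Sigma$, $j$ and the numbering of $W$, and the numbering has no effect on the replies.
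\end{proof}

\begin{lemma}\label{lem:invisible}
Both $d(M^1,M^0\mid\Theta,J)$ and $d(M^1,M^*\mid\Theta,J)$ are $O(q^{-5})$.
\end{lemma}
\begin{proof}
Condition on $s$, $C$, $j$, all $\pi_l,\beta_l,\xi_l$, the permutation that numbers $W$, the types of pairs not contained in $C$, and the type in $X$ of each pair of roles.
Then $\iota$ is still uniform, and the remaining types inside $C$ are independent with law $\nu$.
Each of our five arrays now has the form in Lemma~\ref{lem:ordinary}, with $t=|U|\le2m$.

The arrays $X^1,\hat X^1$ have the same defects, and so do $X^0,\hat X^0,X^*$.
Moreover, $(\Theta,J)$ is determined by $\iota$ and the conditioning.
We have $\E\ell(C)\le km^7$ and $k/\rho\le Q^4\le m$.
So within each of the two groups, the distance between the replies given $(\Theta,J)$ is at most
\[
12m^2\sqrt{k/(\rho m^7)}\le12/m=O(q^{-5}).
\]
Lemma~\ref{lem:hub} connects the two groups.
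\end{proof}

\subsection{Resampling the Edges to the Buffer}
In the next section, each player of $W$ will choose its types to $F$ so as to fit a prescribed first reply.
We show here that it may ignore the replies of all other players when doing so.

\begin{lemma}\label{lem:resample}
The expected distance between the law of $A$ given $(\Theta,J,M^1)$ and the law of $A$ given $(\Theta,J,M^1_W)$ is $O(1/q)$.
\end{lemma}
\begin{proof}
The vectors $M^0$ and $M^1$ agree outside $V_Z$.
Write $M_\out$ for their common restriction to $V\setminus W$ and $M_\inn$ for their common restriction to $W\setminus V_Z$.

We begin with $X^0$, in which $W$ is not special.
Let $\Xi$ consist of $s$, $j$, $F$, the replies $M^0_{V\setminus F}$, and the types in $X^0$ of all pairs except those between $F$ and $V\setminus F$.
For $u\notin F$, let $A_u$ be the vector of types from $u$ to $F$.
Given $\Xi$, the vectors $A_u$ are independent, because each reply in $\Xi$ constrains only one of them.
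Given $F$, the set $W$ is a uniform $m$-subset of $V\setminus F$, independent of $(s,j,X^0)$.
We may choose it by first drawing at least $N/(2m)$ random disjoint $m$-subsets and then picking one of them.
By (F1),
\[
I(M^0_F;A\mid\Xi,W)\le\frac{2m}{N}\,\E\ell(F)\le\frac{2m^8k}{N}\le q^{-2}.
\]
Conditioning also on $Z$ changes nothing, since $Z$ is independent of these variables given $j$.

Given $(\Theta,J)$, the variable $\Xi$ consists of $M^0_W$, which is a function of $A$, and of a function of $X_\out$, which is independent of $A$.
So $I(\Xi;A\mid\Theta,J,M^0_W)=0$.
Also, $(\Xi,W,Z)$ determines $(\Theta,J,M^0_W)$.
It follows that
\begin{equation}\label{eq:null}
I(M_\out;A\mid\Theta,J,M^0_W)\le I(\Xi,M^0_F;A\mid\Theta,J,M^0_W)=I(M^0_F;A\mid\Xi,W,Z)\le q^{-2}.
\end{equation}

We now pass to $X^1$.
Fix a value of $(\Theta,J)$, and let $\tau$ be the distance between $M^0$ and $M^1$ given this value.
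For $z\in\{0,1\}$ put $\Phi_z=I(M_\out;A\mid M^z_W)$.
Since $M^z_{V_Z}$ is a function of $A$,
\[
\Phi_z=I(M_\out;A\mid M_\inn)-H(M^z_{V_Z}\mid M_\inn)+H(M^z_{V_Z}\mid M_\inn,M_\out).
\]
The first term does not depend on $z$.
Applying (F4) to the other two terms gives
\[
\Phi_1\le\Phi_0+2\tau\,\ell(V_Z)+4\sqrt\tau .
\]
The number $\ell(V_Z)$ is determined by $(\Theta,J)$ and has mean at most $2qk\le2q^2$.
So it exceeds $q^3$ with probability at most $2/q$.
We have $\E\Phi_0\le q^{-2}$ by~\eqref{eq:null}, and $\E\tau=O(q^{-5})$ by Lemma~\ref{lem:invisible}.
By (F2), the expected distance in the statement is at most
\[
\frac2q+\sqrt{\E\big[\Phi_0+2\tau q^3+4\sqrt\tau\,\big]}=O(1/q).\qedhere
\]
\end{proof}

The following theorem collects what we need from this section.

\begin{theorem}\label{thm:sample}
Assume~\eqref{eq:par}.
Draw $(\Theta,J)$ as in the experiment, and continue as follows.
\begin{enumerate}
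\item Draw $M$ from the law of $M^*$ given $\Theta$.
\item Independently for each $u\in W$, draw its types to $F$ from $\nu^F$, conditioned on its first reply being $M_u$. Here the rest of its view comes from $\Theta$ and the inner instance. Call the result $A'$.
\item Draw $X'_\out$ from the law of $X_\out$ given $\Theta$, $A=A'$ and $M^1_{V\setminus W}=M_{V\setminus W}$.
\end{enumerate}
If a conditioning event has probability zero, choose arbitrarily.
Then $(\Theta,J,M,A',X'_\out)$ is within distance $O(1/q)$ of $(\Theta,J,M^1,A,X_\out)$.
\end{theorem}
\begin{proof}
It suffices to add up, over the three steps, the expected distance between the law that is used and the true conditional law.
The expectations are taken in the true experiment.

Given $\Theta$, the vector $M^*$ is independent of $J$.
So Step 1 contributes $O(q^{-5})$ by Lemma~\ref{lem:invisible}.
Step 2 uses exactly the law of $A$ given $(\Theta,J,M^1_W)$, so it contributes $O(1/q)$ by Lemma~\ref{lem:resample}.
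Step 3 contributes nothing.
Indeed, $X_\out$ is independent of $(J,A)$ given $\Theta$, the replies of $W$ are a function of $(\Theta,J,A)$, and the other replies are a function of $(\Theta,A,X_\out)$.
\end{proof}

\section{MST Lower Bound via Round Elimination}
\label{sec:lower}
We first use Theorem~\ref{thm:sample} to remove one round from a protocol.
We then iterate this step and transfer the result to the Congested Clique.

\subsection{Eliminating One Round}
Algorithm \textsc{Embed} solves an instance on $m$ players by treating it as the inner instance of the experiment.
The coordinator invents the first round, and the players adjust their edges to the buffer to fit it.
They report these edges by rejection sampling from a public list, a device familiar from message compression~\cite{hjmr}.

\begin{algorithm}[H]
\caption{\textsc{Embed}}
\begin{algorithmic}[1]
\REQUIRE An index $j$ and an instance drawn from $\cD(m,\cP^j)$
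\ENSURE A guess for the least weight of a defect
\STATE Publicly draw the numbered set $W$, and $F$, $B$ and $s_{V\setminus W}$. Identify the $m$ players with $W$. For each $u\in W$, publicly draw a list of independent samples from $\nu^F$.
\STATE The coordinator now knows $\Theta$. It draws $M$ from the law of $M^*$ given $\Theta$. If $r=1$, it returns the output of $\Pi$ on $(s,M)$.
\STATE The coordinator sends each $u\in W$ the strings $D_u$ and $M_u$, and the second request of $\Pi$.
\STATE Player $u$ examines the first $m^22^{\ell_u}$ samples of its list and adopts the earliest one that makes its first reply equal to $M_u$. It returns the index of this sample and its second reply in $\Pi$.
\STATE The coordinator draws $X'_\out$ as in Theorem~\ref{thm:sample}, and from now on simulates the players outside $W$. The parties run rounds $3,\dots,r$ of $\Pi$ and return its output.
\end{algorithmic}
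\end{algorithm}

\begin{lemma}[round elimination]\label{lem:elim}
Assume~\eqref{eq:par}, and suppose that $\Pi$ succeeds with probability $\alpha$ on $\cD(N,\cP)$.
For every $\gamma\ge1$ there are $j\in[K]$ and an $(r-1)$-round protocol with budget $\gamma k$ that succeeds on $\cD(m,\cP^j)$ with probability at least $\alpha-O(1/q+1/\gamma)$.
\end{lemma}
\begin{proof}
We analyze \textsc{Embed} for a uniform $j$ and fix the best $j$ at the end.
Steps 3 and 4 form one round, so there are $r-1$ rounds.

If Step 4 finds a sample, then this sample has the conditional law required in Theorem~\ref{thm:sample}.
If it finds none, the player answers arbitrarily and we count the run as a failure.
Given $(\Theta,J)$, let $p_y$ be the true probability that $u$ replies $y$.
For a reply drawn from this law, the search fails with probability
\[
\sum_{y\in\{0,1\}^{\ell_u}}p_y(1-p_y)^{m^22^{\ell_u}}\le 2^{\ell_u}\cdot\frac1{m^22^{\ell_u}}=\frac1{m^2}.
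\]
By a union bound and Theorem~\ref{thm:sample}, we can couple \textsc{Embed} with a true execution of $\Pi$ so that they agree except with probability $O(1/q)$.
When they agree and $\Pi$ is correct, \textsc{Embed} is correct too.

It remains to enforce the budget.
Let $\lambda_u$ be the load of $u$ in the true execution.
When the executions agree, the load of $u$ in \textsc{Embed} is $O(\lambda_u+\log m)$.
Given $(s,X^1)$, the set $W\setminus V_Z$ is a uniform subset, of its size, of the players that meet no defect.
There are at least $N-2Q\ge N/2$ such players.
Hence
\[
\E\sum_{u\in W\setminus V_Z}\lambda_u\le2km .
\]

The players of $V_Z$ may have much larger loads, and here we use that the instance is sparse.
A view in the inner instance has at most $m/Q^2+1$ entries in expectation, and $m/Q^2\ge\sqrt m$.
By Chernoff's bound, all views have at most $2m/Q^2$ entries except with probability $O(1/q)$.
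Such a view can be written in a fixed number $\Lambda=O(m\log m/Q^2)$ of bits.
Modify \textsc{Embed} as follows.
If the next request and reply would take the load of a player above $\Lambda$, the coordinator asks for its view instead and simulates it from then on.
This needs one flag bit per request.
Apart from the flags, a load $x$ becomes at most $2\min\{x,\Lambda\}$.
So $V_Z$ contributes at most $4q\Lambda=O(m)$ bits, because $\log m\le q\le Q$.

The resulting bound on the total load has mean $O(km+m\log m+rm)=O(km)$.
The coordinator knows the length of every reply before asking for it, so it can stop the protocol before the total exceeds $\gamma km$.
By Markov's inequality this loses $O(1/\gamma)$ in success probability.
\end{proof}

Put $q_i=q^{35^i}$.
A \textit{level-$0$ distribution} is a uniform singleton in an interval of $q$ weights.
A \textit{level-$(i+1)$ distribution} is the masked mixture of $q_i^{34}$ level-$i$ distributions on consecutive intervals.
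Thus a level-$i$ distribution lives on an interval of $q_i$ weights.

\begin{lemma}\label{lem:game}
Let $r\ge1$, $q\ge2$, $N\ge q^{4\cdot315^r}$ and $\log N\le k\le q/(\log N)^r$.
Let $Q=q_r$, and let $\cP$ be the level-$r$ distribution on $[Q]$.
Then every $r$-round protocol with budget $k$ succeeds on $\cD(N,\cP)$ with probability $O(r/\log N)$.
\end{lemma}
\begin{proof}
Put $m_i=Q^{4\cdot9^i}$ for $i<r$, and put $m_r=N\ge Q^{4\cdot9^r}$.
For $i=r-1,\dots,0$, fix the coins of the current protocol and apply Lemma~\ref{lem:elim} with $\gamma=\log N$ and with $(q_i,m_{i+1},m_i)$ in place of $(q,N,m)$.
The budget stays between $\log N$ and $q\le q_i$, and $r\le\log N$, so~\eqref{eq:par} holds each time.
Each step loses $O(1/\log N)$ in success probability.
We end with a protocol that has no rounds.
Its output is independent of the answer, which is uniform among $q$ values.
So it succeeds with probability at most $1/q$.
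\end{proof}

\subsection{From the Game to the Congested Clique}
Given an instance of the game with $N=\lfloor n/2\rfloor$ players, build a weighted clique as follows.
Player $u$ owns two nodes $(u,0)$ and $(u,1)$.
For each entry $(v,w,z)$ in its view and each bit $x$, the edge from $(u,x)$ to $(v,x\oplus s_u\oplus z)$ has weight $w$.
The players $u$ and $v$ define the same two edges in this way.
All other edges have weight $Q+1$.
Node $(u,x)$ belongs to part $x\oplus s_u$.
If $n$ is odd, the coordinator owns one more node, in part 0, whose edges all have weight $Q+1$.

Each player knows the input of its two nodes, including their parts.
A pair of positive type gives two edges inside the parts, and a defect gives two edges between them.
So the least weight between the parts is the answer of the game.

\begin{theorem}\label{thm:lower}
There are constants $a,b>0$ such that the following holds for all sufficiently large $n$ and all $1\le R\le a\log\log n$.
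Consider a randomized Congested Clique algorithm for MST, for the weight of an MST, or for Lightest Edge with two parts.
Suppose that on every input with weights in $[n]$, with probability at least $1/2$, it answers correctly within $R$ rounds and $\mu$ messages.
Then
\[
\mu\ge n^{1+2^{-bR}}.
\]
This remains true with shared randomness and with messages of $(\log n)^c$ bits, for any fixed $c$.
In particular, $\mu\le n\polylog n$ requires $\Omega(\log\log n)$ rounds.
\end{theorem}
\begin{proof}
Let $r=2R+2$ and $q=\lfloor N^{1/(4\cdot315^r)}\rfloor$.
Choose $a$ so small that $315^r\le\sqrt{\log N}$.
Then $q\ge2^{\Omega(\sqrt{\log n})}$.
Run the algorithm on the clique built from the distribution of Lemma~\ref{lem:game}.

One round of the algorithm is simulated by two rounds of the game.
In the first, each player reports in $O(\log n)$ bits how much its nodes wish to send.
In the second, it hands over these messages with their senders and addresses.
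The coordinator delivers them with its next requests.
Two more rounds collect the outputs in the same way, and correct outputs have $O(n\log n)$ bits in total.
The coordinator stops if the algorithm exceeds any of its limits.
This gives an $r$-round protocol with budget $k=(1+\mu/n)\polylog n\ge\log N$.

A correct output reveals the answer of the game.
This is immediate for Lightest Edge.
For MST, the coordinator knows the parts and takes the lightest tree edge between them.
For the weight of an MST, note that $\rho\ge N^{-1/10}$.
So with probability $1-o(1)$ any two players are joined by a path of two pairs of type $+1$.
Each part, apart from the extra node, is then connected by edges of weight 1.
The weight of an MST therefore equals the answer plus $2(N-1)$, plus $Q+1$ if $n$ is odd.

The protocol succeeds with probability at least $1/2-o(1)$.
Lemma~\ref{lem:game} now forces $k>q/(\log N)^r$.
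Since $(\log N)^r\polylog n=2^{O((\log\log n)^2)}=o(\sqrt q)$, we obtain $\mu\ge n\sqrt q$.
This is at least $n^{1+2^{-bR}}$ for a sufficiently large constant $b$.
\end{proof}

\section{Lightest Edges via Random Coloring}
\label{sec:upper}
In this section we match Theorem~\ref{thm:lower} for the Lightest Edge problem, using $O(\log n)$-bit messages and private coins.
We break ties by IDs, so that weights are distinct and a weight identifies its edge.
Each part $C$ maintains a threshold $t_C$.
We write $L_C$ for the set of edges that leave $C$ and have weight at most $t_C$.
A phase of $O(1)$ rounds will reduce an upper bound $x$ on $|L_C|$ to $O(x^{2/3})$.

\subsection{Aggregation with Few Messages}
We need the following routine, which uses two-hop random routing~\cite{vb}.

\begin{lemma}\label{lem:agg}
Suppose that every node holds at most $\sqrt n$ key--value pairs of $O(\log n)$ bits, and that there are $S$ pairs in total.
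W.h.p., in $O(1)$ rounds and with $O(n+S)$ messages, the holder of each pair can learn the sum, minimum or XOR of all values with its key.
\end{lemma}
\begin{proof}
For each key, take a copy of a fixed tree of depth 4 and arity at most $\lceil n^{1/4}\rceil$ whose leaves are the nodes.
Assign the inner vertices of all copies to nodes by a $c$-wise independent hash function, where $c$ is a large constant.
Node 1 broadcasts its seed.
Combine the values along the paths from their holders to the root, and send the results back along the same paths.

At most $4S\le4n^{3/2}$ inner vertices are used.
By counting $c$-tuples, a given node hosts more than $n^{0.6}$ of them with probability $O(n^{-c/10})$.
So w.h.p.\ each node sends and receives $O(n^{0.85})$ messages in each of the eight steps.
Send each message through an independent uniform relay.
A given link then carries $c$ or more messages in a hop with probability $O(n^{-0.15c})$.
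A union bound completes the proof.
\end{proof}

A node can look up a key by contributing a neutral value.
In this way node 1 can also distribute random seeds.

\subsection{Lowering the Thresholds}
A node \textit{probes} an incident edge by asking the other endpoint for its label.
Algorithm \textsc{Trial} uses a number $g$ of colors and a sampling rate $\sigma\le1$, both powers of two.

\begin{algorithm}[H]
\caption{\textsc{Trial}$(g,\sigma)$}
\begin{algorithmic}[1]
\REQUIRE Every node knows the label and the threshold of its part
\STATE Distribute seeds for a 4-wise independent uniform coloring $\chi:[n]\to[g]$ and, independently, for a pairwise independent marking of the edges with probability $\sigma$. An edge is \textit{selected} if it is marked and its endpoints have the same color.
\STATE For each part $C$ and color $i$, compute the XOR, over all $u\in C$ of color $i$, of the names of the selected edges at $u$ of weight at most $t_C$. If the result names an edge, call it $e(C,i)$.
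\STATE If $u\in C$ is an endpoint of $e(C,\chi(u))$, it probes this edge.
\STATE Such a node also probes each of its edges of weight at most $t_C$ independently with probability $1/g$.
\STATE Every $u\in C$ picks a uniform color $i$ and probes its edges to the endpoints of $e(C,i)$.
\end{algorithmic}
\end{algorithm}

The edges inside $C$ cancel in Step 2.
Call $e\in L_C$ \textit{isolated} if it is selected and no other selected edge of $L_C$ has its color.
An isolated edge of color $i$ equals $e(C,i)$, and so it is probed in Step 3.
Steps 4 and 5 deal with large stars, whose selected edges all have one color.

\begin{lemma}\label{lem:trial}
Suppose that $|L_C|\le8g^3$, and let $L'\subseteq L_C$ have $8g^2$ edges.
For some power of two $\sigma\in[n^{-2},1]$, \textsc{Trial}$(g,\sigma)$ makes a node of $C$ probe an edge of $L'$ with probability at least $1/100$.
\end{lemma}
\begin{proof}
An edge $e$ is selected with probability $\sigma/g$.
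Given this, another edge $f$ is selected with probability $\sigma/g$.
If $f$ is disjoint from $e$, it is selected with the color of $e$ with probability only $\sigma/g^2$.
Call a node \textit{heavy} if it meets at least $8g^2$ edges of $L_C$.
There are at most $2g$ heavy nodes.

Suppose first that some $4g^2$ edges of $L'$ have no heavy endpoint, and call this set $L''$.
Take $\sigma=1/(64g)$.
Given that $e\in L''$ is selected, the expected number of other selected edges of $L_C$ that have its color or lie in $L''$ is at most
\[
\sigma\left(\frac{16g^2}{g}+\frac{8g^3}{g^2}+\frac{4g^2}{g}\right)=28g\sigma<\frac12 .
\]
So with probability at least $\sigma/(2g)$, the edge $e$ is isolated and is the only selected edge of $L''$.
These events are disjoint for different $e$, and their probabilities sum to at least $1/32$.

Otherwise more than $4g^2$ edges of $L'$ have a heavy endpoint, so some heavy node $z$ meets at least $2g$ edges of $L'$.
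Let $\delta\ge8g^2$ be the degree of $z$ in $L_C$, and take $\sigma\in(g/(12\delta),\,g/(6\delta)]$.
At least $\delta-2g\ge\delta/2$ edges of $L_C$ join $z$ to a node that is not heavy.
Given that one of these is selected, the expected number of other selected edges of $L_C$ with its color is at most
\[
\sigma(2\delta/g+8g)\le3\sigma\delta/g\le1/2.
\]
At most one edge at $z$ can be isolated.
Hence some edge at $z$ is isolated with probability at least $(\delta/2)\cdot\sigma/(2g)\ge1/48$.
In that event each edge of $L'$ at $z$ is probed independently with probability at least $1/g$.
This happens in Step 4 if $z\in C$, and in Step 5 if $z\notin C$.
So one of these edges is probed with probability at least $1-e^{-2}$.
\end{proof}

The complete algorithm is as follows.
To \textit{update} $t_C$ is to replace it by the minimum of $t_C$ and the weights of the outgoing edges that nodes of $C$ have just probed.

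\begin{algorithm}[H]
\caption{\textsc{LightestEdge}$(R)$}
\begin{algorithmic}[1]
\REQUIRE A weighted clique in which every node knows the label of its part
\ENSURE For every part $C$, $t_C$ is the least weight of an edge leaving $C$
\STATE Compute $|C|$. Let $t_C$ be the minimum, over $u\in C$, of the weight of the $|C|$-th lightest edge at $u$.
\STATE $h\leftarrow\lceil\frac23\log n\rceil$
\FOR{$2R+3$ phases}
\STATE In parallel, run $\Theta(\log n)$ independent copies of \textsc{Trial}$(2^h,\sigma)$ for each power of two $\sigma\in[n^{-2},1]$.
\STATE Update the thresholds, and set $h\leftarrow\lceil2h/3\rceil$.
\ENDFOR
\STATE Let $x=8\cdot2^{3h}$. In parallel, run Steps 1--3 of $\Theta(x\log n)$ independent copies of \textsc{Trial}$(1,1/(2x))$. Update the thresholds.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every integer $1\le R\le\log n$, Algorithm \textsc{LightestEdge} solves the Lightest Edge problem w.h.p.\ in $O(R)$ rounds with $O(Rn\log^2n+n^{1+2^{-R}}\log n)$ messages.
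In particular, $O(\log\log n)$ rounds and $O(n\log^2n\log\log n)$ messages suffice.
\end{theorem}
\begin{proof}
After Step 1, every node of $C$ has at most $|C|$ edges of weight at most $t_C$.
Some node has exactly $|C|$, and one of these edges must leave $C$.
So $L_C$ is nonempty, and updates keep it nonempty.

We claim that w.h.p.\ $|L_C|\le8g^3$ before and after every phase, where $g=2^h$ for the current $h$.
This holds initially because $|L_C|\le n^2$.
If $|L_C|>8g^2$ at the start of a phase, apply Lemma~\ref{lem:trial} to the $8g^2$ lightest edges of $L_C$.
W.h.p.\ one of them is probed, and so $|L_C|\le8g^2$ after the update.
This proves the claim for the new value of $h$.

By induction, $h\le(2/3)^{i+1}\log n+2$ after $i$ phases.
Hence in the last step
\[
|L_C|\le x\le512\,n^{2(2/3)^{2R+3}}=O\big(\min\{n^{2^{-R}},n^{0.3}\}\big).
\]
Each trial of that step isolates the lightest edge of $L_C$ with probability at least $1/(4x)$.
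So w.h.p.\ this edge is probed, for every part $C$.

A trial uses $O(1)$ key--value pairs per node, and only $O(n^{0.3}\log n)$ trials run at once.
By Lemma~\ref{lem:agg}, their seeds, XORs and lookups take $O(1)$ rounds in total and $O(n)$ messages per trial.
The same lemma implements Step 1 and the updates.
Steps 3 and 5 of a trial make $O(n)$ probes.
In Step 4, at most $2g$ nodes of a part $C$ make at most $|C|/g$ probes each in expectation.
By Chernoff's bound this gives $O(n)$ probes in total w.h.p.
Repeated probes of an edge by the same node are merged, so all parallel probes take two rounds.
Altogether there are $O(R\log^2n+x\log n)$ trials, which gives the stated number of messages.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{agm} K.~J. Ahn, S.~Guha, and A.~McGregor. Analyzing graph structure via linear measurements. In \textit{SODA}, 2012.
\bibitem{anrw} N.~Alon, N.~Nisan, R.~Raz, and O.~Weinstein. Welfare maximization with limited interaction. In \textit{FOCS}, 2015.
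\bibitem{akzmis} S.~Assadi, G.~Kol, and Z.~Zhang. Rounds vs communication tradeoffs for maximal independent sets. In \textit{FOCS}, 2022. arXiv:2209.09049.
\bibitem{akzmst} S.~Assadi, G.~Kol, and Z.~Zhang. Optimal multi-pass lower bounds for MST in dynamic streams. In \textit{STOC}, 2024. arXiv:2312.04674.
\bibitem{bjks} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \textit{J. Comput. Syst. Sci.}, 68(4), 2004.
\bibitem{chitnis} R.~Chitnis, G.~Cormode, H.~Esfandiari, M.~Hajiaghayi, A.~McGregor, M.~Monemizadeh, and S.~Vorotnikova. Kernelization via sampling with applications to finding matchings and related problems in dynamic graph streams. In \textit{SODA}, 2016.
\bibitem{dko} A.~Drucker, F.~Kuhn, and R.~Oshman. On the power of the congested clique model. In \textit{PODC}, 2014.
\bibitem{dufoulon} F.~Dufoulon, S.~Pai, G.~Pandurangan, S.~V. Pemmaraju, and P.~Robinson. The message complexity of distributed graph optimization. In \textit{ITCS}, 2024. arXiv:2311.14811.
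\bibitem{gp} M.~Ghaffari and M.~Parter. MST in log-star rounds of congested clique. In \textit{PODC}, 2016.
\bibitem{hjmr} P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan. The communication complexity of correlation. \textit{IEEE Trans. Inf. Theory}, 56(1), 2010.
\bibitem{hegeman} J.~W. Hegeman, G.~Pandurangan, S.~V. Pemmaraju, V.~B. Sardeshmukh, and M.~Scquizzato. Toward optimal bounds in the congested clique: Graph connectivity and MST. In \textit{PODC}, 2015.
\bibitem{holm} J.~Holm, V.~King, M.~Thorup, O.~Zamir, and U.~Zwick. Random $k$-out subgraph leaves only $O(n/k)$ inter-component edges. In \textit{FOCS}, 2019. arXiv:1909.11147.
\bibitem{jn} T.~Jurdzi\'nski and K.~Nowicki. MST in $O(1)$ rounds of congested clique. In \textit{SODA}, 2018. arXiv:1707.08484.
\bibitem{kkm} B.~M. Kapron, V.~King, and B.~Mountjoy. Dynamic graph connectivity in polylogarithmic worst case time. In \textit{SODA}, 2013.
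\bibitem{kkt} V.~King, S.~Kutten, and M.~Thorup. Construction and impromptu repair of an MST in a distributed network with $o(m)$ communication. In \textit{PODC}, 2015. arXiv:1502.03320.
\bibitem{lotker} Z.~Lotker, B.~Patt-Shamir, E.~Pavlov, and D.~Peleg. Minimum-weight spanning tree construction in $O(\log\log n)$ communication rounds. \textit{SIAM J. Comput.}, 35(1), 2005.
\bibitem{mnsw} P.~B. Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson. On data structures and asymmetric communication complexity. \textit{J. Comput. Syst. Sci.}, 57(1), 1998.
\bibitem{nowicki} K.~Nowicki. A deterministic algorithm for the MST problem in constant rounds of congested clique. In \textit{STOC}, 2021. arXiv:1912.04239.
\bibitem{ps14} S.~V. Pemmaraju and V.~B. Sardeshmukh. Minimum-weight spanning tree construction in $O(\log\log\log n)$ rounds on the congested clique. arXiv:1412.2333, 2014.
\bibitem{ps16} S.~V. Pemmaraju and V.~B. Sardeshmukh. Super-fast MST algorithms in the congested clique using $o(m)$ messages. In \textit{FSTTCS}, 2016. arXiv:1610.03897.
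\bibitem{robinson} P.~Robinson. Being fast means being chatty: The local information cost of graph spanners. In \textit{SODA}, 2021.
\bibitem{vb} L.~G. Valiant and G.~J. Brebner. Universal schemes for parallel communication. In \textit{STOC}, 1981.
\end{thebibliography}
\end{document}
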